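# Lower Bounds for Exact Relational Kalman Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lifted Relational Kalman Filter is exact and takes linear time while the variables of a relational atom receive equal numbers of observations. Unequal numbers shatter the atom, and it has been suggested that approximation is then the only general remedy. We study this question for $N$ exchangeable scalar variables driven by a shared hidden process, and for filters that report every posterior variance at every timestep. Outside two degenerate cases, which remain linear, every exact causal arithmetic filter that accepts arbitrary observation counts needs $\Omega(N^2)$ operations per timestep on long runs. If the shared process is white noise, cancellation-free filters, which include variable elimination in any order, need $\Omega(N^3)$ on average. This matches the ground filter, and both bounds are unconditional. For all nondegenerate dynamics we also reduce 4-clique detection to exact filtering with counts in $\{0,1\}$ and a sufficiently noisy sensor. To our knowledge, these are the first cubic lower bounds for relational Kalman filtering.

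## 1 Introduction

Large dynamic systems often consist of many similar objects that respond to a few shared quantities, as house prices respond to a market. The ground Kalman Filter (KF) ignores this structure. With $N$ objects, $m$ of them observed at each timestep, it spends $O(N^2m)$ operations per timestep. The Lifted Relational Kalman Filter (LRKF) [Choi *et al.*, 2011] keeps a partition $\Pi$ of the objects and spends $O(N|\Pi|^2)$.

Two objects stay in the same part only while they receive equal numbers of observations. Irregular data therefore shatter $\Pi$ into singletons, and the cost becomes cubic again. Choi *et al.* close by suggesting that approximate regrouping is the only general way out. However, shattering is the failure of one representation. Another exact algorithm might still exploit the symmetry of the dynamics.

This paper limits what such an algorithm can achieve. We consider one atom driven by a shared hidden process, and filters that report all variances. First, we determine when a causal arithmetic filter can handle arbitrary counts in linear time. This is possible in two degenerate cases, and all other cases need $\Omega(N^2)$ operations per timestep on long runs (Theorem 6). Second, when the shared process is white noise, cancellation-free filters for arbitrary counts need $\Omega(N^2m)$ on average, for every $8\le m\le N$ (Theorem 7). Within this class the ground filter is optimal.

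Third, for all nondegenerate dynamics, an exact filter of cost $O(N^{2-\delta}m)$, with $0<\delta\le1$, detects 4-cliques in $n$-vertex graphs with $O(n^{4-\delta})$ operations (Theorem 8). This reduction needs only counts in $\{0,1\}$, but it chooses a large sensor variance. Some restriction on the algorithm is unavoidable in a cubic bound, since fast matrix multiplication [Strassen, 1969] accelerates the ground filter.

The main difficulty is that a timestep brings only $N$ new counts. Loading a dense matrix takes order $N$ timesteps, so embedding one cubic-time matrix problem would prove only a quadratic cost per timestep. Instead, we load a graph once and query it repeatedly. Each later round of observations makes the filter count weighted triangles in a new induced subgraph.

Section 2 defines the models and the filters. Section 3 shows what observation counts can encode. Section 4 derives the complexity results. Section 5 reviews earlier work, and Section 6 concludes.

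## 2 Model and Problem Definitions

### 2.1 Market Models

A **market model** has $N$ objects, which we call houses, with values
$$X_t(i)=\theta_t(i)+G_t,\qquad G_t=h^\top\xi_t ,$$
$$\theta_{t+1}(i)=a\,\theta_t(i)+\mathcal N(0,q),\qquad \xi_{t+1}=F\xi_t+\mathcal N(0,Q). \tag{1}$$
Here $\xi_t\in\mathbb R^D$, $\xi_0\sim\mathcal N(0,\Sigma_0)$, $\theta_0(i)\sim\mathcal N(0,v_0)$ and $q,v_0>0$. All initial states and noise terms are independent. We call these parameters the *dynamics*. They are fixed, and hidden constants may depend on them.

Equivalently, $X_{t+1}(i)=aX_t(i)+M_t+\mathcal N(0,q)$ with the shared index $M_t=G_{t+1}-aG_t$. This is a state-space form of the housing example of [Choi *et al.*, 2011], with one relational atom of size $N$. An autoregressive index is obtained by taking $\xi_t=(G_t,M_t)$.

A **site** is a pair $z=(t,i)$ with $1\le t\le T$. The prior covariance of two sites is
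$$K((s,i),(t,j))=g(s,t)+[i=j]\,k(s,t), \tag{2}$$
where $g$ and $k$ are the covariance functions of $G$ and $\theta(i)$. For $s\le t$,
$$k(s,t)=a^{t-s}v_s,\qquad v_s=\operatorname{Var}\theta_s(i)\ge q.$$

The model is **coupled** if $a\neq0$ and $h^\top F^jQ\ne0$ for some $j\ge0$. That is, houses have memory and the market noise reaches them. By the Cayley–Hamilton theorem, the least such $j$ is below $D$. Put $\nu=h^\top F^jQ(F^j)^\top h>0$ for this $j$. The noise that enters $\xi_{t-j}$ contributes variance $\nu$ to $G_t$ and is independent of all earlier values of $G$. Hence
$$\operatorname{Var}(G_t\mid G_0,\dots,G_{t-1})\ge\nu\qquad(t\ge D). \tag{3}$$

A **white market model** has $a>0$ and independent $G_1,G_2,\dots$ of equal positive variance ($D=1$, $F=0$). It is coupled.

### 2.2 A Filtering Problem with Unequal Counts

Site $z=(t,i)$ receives $c(z)\in\{0,1,2,\dots\}$ observations $X_t(i)+\mathcal N(0,r)$, with independent noise. The filter is given their number and their sum. A **schedule** is a set $S$ of sites outside which all counts are zero. It has **rate** $m$ if it contains at most $m$ sites per timestep.

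After timestep $t$, the filter must report the posterior mean and the posterior variance $V(t,i)$ of every $X_t(i)$. Some output requirement is necessary, since a filter could otherwise just store its input.

Our lower bounds use only the variances, so we fix all observed values at zero. The variances are rational functions of
$$\mu(z)=-c(z)/r .$$

### 2.3 Models of Computation

Fix the model, $N$, $T$ and $S$. A **program** is a finite list of operations $+,-,\times,\div$ applied to the inputs $\mu(z)$ for $z\in S$, to real constants and to earlier results. It is **causal** if it divides into consecutive stages such that stage $t$ reads no later input and all $V(t,i)$ are available at its end. Memory is unlimited.

An **arithmetic filter** is a finite family of programs with a rule that selects a correct one for each vector of counts. The rule is arbitrary and costs nothing. It can therefore group houses by their counts, as the LRKF does. We give a filter the attributes that all its programs share.

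**Lemma 1** *Every arithmetic filter uses, on some counts, a program that computes all variances correctly as rational functions of $\mu$.*

**Proof** A program that is not identically correct can be correct only on the zero set of some nonzero polynomial. A product of finitely many nonzero polynomials cannot vanish on all nonnegative integer vectors. ■

A program is **cancellation-free** if its constants are nonnegative and its operations are $f+f'$, $ff'$ and
$$f^*=1/(1-f),$$
where the last is allowed when $f<1$ at $\mu=0$. Every intermediate result then has nonnegative Taylor coefficients in $\mu$. The name refers to these coefficients, since the actual inputs are nonpositive.

In a white market model the standard exact algorithms have this form. The KF on the state $(\theta_t,G_t)$ predicts by scaling and adding nonnegative constants. It absorbs a site by
$$P\leftarrow P+\mu\,(\mu\,\mathbf e^\top P\mathbf e)^*\,P\mathbf e\mathbf e^\top P, \tag{4}$$
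where $\mathbf e$ is the 0/1 vector that selects $\theta_t(i)+G_t$.

Variable elimination is also cancellation-free, in any order. The joint precision matrix is $\operatorname{diag}(\rho)-W$, with constants $\rho_v>0$ and entries of $W$ that have nonnegative coefficients in $\mu$. Eliminating $v$ adds $W_{iv}W_{vj}\,\rho_v^{-1}(W_{vv}/\rho_v)^*$ to $W_{ij}$. The star is allowed because the prior precision is positive definite. Back-substitution needs only further sums and products. The LRKF eliminates variables in this way once an atom is shattered.

## 3 Encoding with Observation Counts

### 3.1 Variances as Sums over Walks

For $z=(t,i)$ write $X_t(i)=\mathbf u_z^\top\zeta$, where $\zeta$ is a standard Gaussian vector. Then $\mathbf u_z^\top\mathbf u_{z'}=K(z,z')$. For a function $f$ on sites let
$$A_f=\sum_{z} f(z)\,\mathbf u_z\mathbf u_z^\top ,$$
summed over the sites up to the current timestep. The posterior precision of $\zeta$ is $I-A_\mu$. Thus the posterior covariance of two sites is $\mathbf u_z^\top(I-A_\mu)^{-1}\mathbf u_{z'}$, with Taylor series
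$$\sum_{j\ge0}\ \sum_{z_1,\dots,z_j}K(z,z_1)\mu(z_1)K(z_1,z_2)\cdots\mu(z_j)K(z_j,z'). \tag{5}$$
In particular, $V(z)$ is a sum over closed walks through sites no later than $z$.

**Lemma 2** *In a coupled model, let $P(i,j)$ be the covariance of $X_t(i)$ and $X_t(j)$ given the observations before time $t$. If $N\ge2n+2$ and $t\ge D+n$, then the functions $P(i,j)$ of $\mu$ have transcendence degree at least $n^2$ over $\mathbb R$.*

**Proof** Take distinct houses $i_0,\dots,i_n,j_0,\dots,j_n$ and distinct times $s_1,\dots,s_n$ in $[D,t-1]$. For $1\le x,y\le n$ put
$$Z_{xy}=P(i_x,j_y)-P(i_0,j_y)-P(i_x,j_0)+P(i_0,j_0).$$
Set all inputs to zero except $\alpha_{xu}=\mu(s_u,i_x)$ and $\beta_y=\mu(s_y,j_y)$, for $1\le x,u,y\le n$.

The market cancels from $X_t(i_x)-X_t(i_0)$ and from $X_t(j_y)-X_t(j_0)$. A walk contributing to $Z_{xy}$ must therefore have its first intermediate site on house $i_x$ and its last on house $j_y$. So $Z_{xy}$ has no terms of degree below two, and its quadratic part is
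$$\beta_y\,k(s_y,t)\sum_u\alpha_{xu}\,k(s_u,t)\,g(s_u,s_y).$$

The matrix $(g(s_u,s_y))$ is positive definite by (3), and $k(s_u,t)\ne0$. At $\beta_1=\dots=\beta_n=1$, these $n^2$ forms are thus an invertible linear transform of $\alpha$. Hence they are algebraically independent. The lowest homogeneous part of a polynomial relation among the $Z_{xy}$ would be a relation among these forms, so none exists. ■

### 3.2 A Timetable

Market correlations can extend over the whole run. The next lemma gives fixed weights that cancel them outside a short window. Its proof is in Appendix A.

**Lemma 3** *For coupled dynamics there are $d\ge1$ and reals $\eta_0,\dots,\eta_d$ with $\eta_d=1$ such that*
$$\sum_{j=0}^d\eta_j\,\phi(s+j,t)\,\psi(s+j,t')=0$$
*for all $\phi,\psi\in\{g,k\}$, whenever the interval $[s,s+d]$ has distance at least $D$ from $0$, $t$ and $t'$. The $\eta_j$ are rational if the dynamics are.*

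Let $N\ge12$ and $8\le m\le N$. Put
$$n=\lfloor N/12\rfloor,\qquad b=\min(n,\lfloor m/4\rfloor-1)=\Theta(m).$$
Take disjoint vertex sets $U_1,U_2,U_3$ of size $n$, called *parts*, with indices read modulo 3. Split each into $\lceil n/b\rceil$ blocks of size at most $b$.

Divide time into **windows** of $d+1$ timesteps, each preceded by $D$ idle timesteps. The windows are assigned as follows.

1. There is one *edge window* for each $p$, each block of $U_p$ and each $y\in U_{p+1}$. For $x$ in that block, $s(x,y)$ denotes its first timestep.
2. Then come rounds $\ell=1,\dots,L$. A round has an *on window* for each block of $U_1$ and $U_2$, then a *read window*, then an *off window* for each of those blocks in the same order.

Let $\tau_\ell$ be the first timestep of the read window of round $\ell$, and put $\tau_\ell(x)=\tau_\ell$ for $x\in U_3$. For $x\in U_1\cup U_2$, let $\tau_\ell(x)$ be the first timestep of its on window. Its off window starts at $\tau_\ell(x)+\Delta$, where $\Delta$ depends on neither $x$ nor $\ell$. The timetable has length $\Theta((n+L)n/b)$.

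### 3.3 Triangles in a White Market

Use one house per vertex and define nine families of sites. For $p=1,2,3$, with $x\in U_p$, $y\in U_{p+1}$ and $\ell\le L$ ranging freely,
$$\mathrm{out}_p=\{(s(x,y),x)\},\qquad \mathrm{in}_{p+1}=\{(s(x,y),y)\},\qquad \mathrm{mid}_p=\{(\tau_\ell(x),x)\}.$$
The families with index $p$ lie on the houses of $U_p$. We call $\mathrm{out}_p$ and $\mathrm{in}_{p+1}$ **partners**. No other two families share a window.

Let $S_0$ be the union of all families except $\mathrm{mid}_3$. This schedule has rate $m$. For $z\in\mathrm{mid}_3$, let $\mu(z)$ be a fresh indeterminate on which the variances do not depend. Define $\Psi$ as the part of $\sum_{z\in\mathrm{mid}_3}\mu(z)V(z)$ that has degree exactly one in each family.

**Lemma 4** *In a white market model with schedule $S_0$, the monomials of $\Psi$ are exactly*
$$\prod_{p=1}^3\mu\big(s(x_p,x_{p+1}),x_p\big)\;\mu\big(s(x_p,x_{p+1}),x_{p+1}\big)\;\mu\big(\tau_{\ell_p}(x_p),x_p\big)$$
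*with $x_p\in U_p$ and $\ell_1,\ell_2\le\ell_3$.*

**Proof** By (5), $\Psi$ sums over cycles through nine sites, one from each family. Here $K(z,z')$ is positive if the sites share a house or a timestep, and zero otherwise. So a step between parts must join partners at the same timestep.

The cycle enters and leaves every part, and hence uses all three partner pairs. Its remaining steps form the paths $\mathrm{in}_p,\mathrm{mid}_p,\mathrm{out}_p$. The three sites of such a path have different times, so they lie on one house $x_p$. The shared time of $\mathrm{out}_p$ and $\mathrm{in}_{p+1}$ is then $s(x_p,x_{p+1})$.

No site may be later than $\tau_{\ell_3}$, which gives $\ell_1,\ell_2\le\ell_3$. Conversely, every such choice has positive weight. ■

### 3.4 Cliques in Every Coupled Model

In a general model, many more walks have nonzero weight. We remove the unwanted ones with signed weights.

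Let $\Gamma$ be a 4-partite graph on $U_1,U_2,U_3$ and $\{1,\dots,L\}$, with adjacency written $\sim$. Give each $x\in U_1\cup U_2\cup U_3$ four houses $(x,\sigma)$, where $\sigma=(\sigma_1,\sigma_2)\in\{\pm1\}^2$. The nine families now become functions on sites. In the table, $x\in U_p$, $y\in U_{p+1}$ and $0\le j\le d$. Unlisted values are zero.

| Function | Time | House | Value | Condition |
|---|---|---|---|---|
| $\mathrm{out}_p$ | $s(x,y)+j$ | $(x,\sigma)$ | $\sigma_1\eta_j$ | $x\sim y$ |
| $\mathrm{in}_{p+1}$ | $s(x,y)+j$ | $(y,\sigma)$ | $\sigma_2\eta_j$ | none |
| $\mathrm{mid}_p$ | $\tau_\ell(x)$ | $(x,\sigma)$ | $\sigma_1\sigma_2$ | $x\sim\ell$ |
| $\mathrm{mid}_p$, $p\ne3$ | $\tau_\ell(x)+\Delta$ | $(x,\sigma)$ | $-a^{-2\Delta}\sigma_1\sigma_2$ | $x\sim\ell$ |

Let $f_1,\dots,f_8$ be the functions other than $\mathrm{mid}_3$. Their supports are disjoint and together contain at most $4b+4\le m$ sites per timestep. Each takes at most $2d+2$ nonzero values. With current timestep $\tau_\ell$, define
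$$\Phi_\ell=\sum_{z\text{ at time }\tau_\ell}\mathrm{mid}_3(z)\sum_{\pi}\mathbf u_z^\top A_{f_{\pi(1)}}\cdots A_{f_{\pi(8)}}\mathbf u_z , \tag{6}$$
where $\pi$ ranges over the permutations of $\{1,\dots,8\}$.

**Lemma 5** *Suppose the model is coupled and $|a|^{\pm t}\le R$ for all $t\le T$. If $\ell$ lies in no 4-clique of $\Gamma$, then $\Phi_\ell=0$. Otherwise $\Phi_\ell\ge128\,(\nu q^2)^3R^{-6}$.*

**Proof** Expanding (6) gives a sum over cycles through nine sites, each labelled by one of the nine functions. Split every factor $K$ by (2), and call the resulting steps $g$-links and $k$-links. Fix the cyclic order, the type of each link, and the vertex and window of each label. What remains is a sum over signs multiplied by a sum over the six offsets $j$.

*Signs.* A $k$-link forces equal houses, so it cannot join different parts. The $g$-links therefore cut the cycle into arcs, each on a single house. The signs of different arcs are summed independently. An arc carries the product of a nonempty subset of $\{\sigma_1,\sigma_2,\sigma_1\sigma_2\}$. This product sums to 4 for the full set and to 0 for every other subset. Hence, in a surviving term, the three labels of part $p$ form one arc, on one vertex $x_p$.

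*Offsets.* The offset $j$ of an in or out label occurs only in $\eta_j$ and in the two adjacent links. By Lemma 3, the sum over $j$ vanishes unless a neighbor in the cycle lies in the same window. Only the partner can do so. Hence partners are adjacent and share a window. This forces $x_p\sim x_{p+1}$, and the shared window starts at $s(x_p,x_{p+1})$.

It follows that $\mathrm{in}_p$ and $\mathrm{out}_p$ are the ends of their arc, with $\mathrm{mid}_p$ between them. Only one cyclic order and its reverse survive. Together with the signs they give the factor $2\cdot4^3=128$.

*Rounds.* Put $\kappa(s)=a^{-s}v_s$, so that $k(s,\tau)=\kappa(s)a^\tau$ for $s\le\tau$. A mid label at time $\tau$ contributes $a^{2\tau}$ through its two links. The on and off sites of every earlier round cancel, because $a^{2\tau}-a^{-2\Delta}a^{2(\tau+\Delta)}=0$. In round $\ell$ the off sites come after $\tau_\ell$ and are absent. So $x_p\sim\ell$ for all $p$.

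We obtain
$$\Phi_\ell=128\sum_{\{x_1,x_2,x_3,\ell\}\text{ a clique}}\ \prod_{p=1}^3a^{2\tau_\ell(x_p)}\,E\big(s(x_p,x_{p+1})\big),$$
where summing over the offsets of two partners gives
$$E(s)=\operatorname{Var}\Big(\sum_{j=0}^d\eta_j\,\kappa(s+j)\,G_{s+j}\Big).$$
By (3) and $\eta_d=1$, we have $E(s)\ge\nu\kappa(s+d)^2\ge\nu q^2a^{-2(s+d)}$. Each of the three factors is therefore at least $\nu q^2R^{-2}$. ■

## 4 Algorithms and Computational Complexity

We first determine when linear time survives shattering.

**Theorem 6** *Fix a market model, let $N\ge4$, and allow arbitrary counts at all sites. If the model is not coupled, exact filtering takes $O(N)$ operations per timestep. If it is coupled, then for every causal arithmetic filter there are counts on which every timestep $t>D$ takes at least*
$$\tfrac12\min(\lfloor N/2\rfloor-1,\;t-D)^2$$
*operations.*

**Proof** Suppose $a=0$. The average of $c\ge1$ observations of a house is then an observation of $G_t$ with independent noise of variance $q+r/c$. A $D$-dimensional KF absorbs these in $O(N)$ operations. Given $G_t$, each house is a scalar Gaussian whose mean is affine in $G_t$, so its marginal takes $O(1)$ operations.

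Suppose instead that $h^\top F^jQ=0$ for all $j$. Then $G_t=h^\top F^t\xi_0$. Given $\xi_0$, the houses are independent scalar filters, with variances free of $\xi_0$ and means affine in $\xi_0$. Each site updates one scalar filter and contributes one Gaussian factor to the posterior of $\xi_0$. Again $O(N)$ operations suffice. This is the bias separation of [Friedland, 1969].

Now let the model be coupled, and take the program given by Lemma 1. Suppose stage $t$ has $e$ operations. It reads at most $2e$ earlier inputs or results. These generate a field $\mathbb F$ of transcendence degree at most $2e$ over $\mathbb R$. Each $V(t,i)$ depends on the current inputs $\mu(t,\cdot)$, so it is not an earlier result. It is thus a rational function of the current inputs with coefficients in $\mathbb F$.

Write this function in lowest terms over $\mathbb F$. It stays in lowest terms over the field of all rational functions of the earlier inputs. Its denominator therefore divides $\det(I-P\operatorname{diag}\mu(t,\cdot))$, with $P$ as in Lemma 2, and is nonzero at $\mu(t,\cdot)=0$. Hence its Taylor coefficients lie in $\mathbb F$.

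The coefficient of $\mu(t,j)$ in $V(t,i)$ is $P(i,j)^2$. So all $P(i,j)$ are algebraic over $\mathbb F$, and Lemma 2 gives the bound. ■

For the cubic bound we use the following theorem of [Schnorr, 1976]. Call a polynomial *separated* if, whenever one of its monomials divides the product of two of its monomials, it equals one of those two. A circuit with additions, multiplications and nonnegative constants that computes a separated polynomial with $B$ monomials has at least $B-1$ additions.

**Theorem 7** *Fix a white market model. There is a constant $C$ such that, for $N\ge C$, $8\le m\le N$ and $T\ge CN^2/m$, some schedule of rate $m$ forces every cancellation-free filter, causal or not, to use $\Omega(TN^2m)$ operations on some counts. The ground filter is cancellation-free and uses $O(TN^2m)$.*

**Proof** The prediction step and each update (4) cost $O(N^2)$, which gives the upper bound.

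For the lower bound, use $S_0$ with the largest $L$ that fits in $T$ timesteps. Then $L=\Omega(Tb/n)$. Take the program given by Lemma 1, say with $e$ operations. Append $O(nL)$ operations to compute $\sum_{z\in\mathrm{mid}_3}\mu(z)V(z)$.

*Removing stars.* For a set $J$ of families, let $f_J$ be the part of a series $f$ with degree one in each family of $J$ and degree zero in the others. Then $f_\emptyset$ is a nonnegative constant, and
$$(f+f')_J=f_J+f'_J,\qquad (ff')_J=\sum_{I\subseteq J}f_I\,f'_{J\setminus I}.$$
For $J\ne\emptyset$, the identity $f^*=1+ff^*$ gives
$$(f^*)_J=\frac1{1-f_\emptyset}\sum_{\emptyset\ne I\subseteq J}f_I\,(f^*)_{J\setminus I}.$$
There are only $2^9$ sets $J$. So $\Psi$ has a circuit with $O(e+nL)$ additions and multiplications and with nonnegative constants.

*Aligning rounds.* Give a variable of round $\ell$ weight $2\ell$ if it is in $\mathrm{mid}_3$, and weight $-\ell$ if it is in $\mathrm{mid}_1$ or $\mathrm{mid}_2$. Give all other variables weight zero. By Lemma 4, the monomials of minimum weight are those with $\ell_1=\ell_2=\ell_3$.

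Remove the gates that compute zero. At each addition whose operands have different minimum weights, keep only the operand with the smaller one. Since nothing cancels, the new circuit computes the minimum-weight part of $\Psi$. Finally, set all variables of the in families to 1.

*Counting.* The remaining variables correspond to the edges of the complete 4-partite graph on $U_1,U_2,U_3,\{1,\dots,L\}$. The monomials are the edge sets of its $n^3L$ cliques of size four.

This polynomial is separated. Indeed, suppose a clique differs from two given cliques. It has a vertex $u$ outside the first and a vertex $v$ outside the second. If $u\ne v$, its edge $uv$ lies in neither. If $u=v$, none of its edges at $u$ lies in either.

Schnorr's theorem gives $O(e+nL)\ge n^3L-1$. Hence $e=\Omega(n^3L)=\Omega(TN^2m)$. ■

Taking $m=N$ shows that no cancellation-free filter improves the LRKF bound $O(N|\Pi|^2)$ to $O(N|\Pi|^{2-\delta})$ for any $\delta>0$.

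Our last result treats the filter as a black box and uses only counts in $\{0,1\}$. Figure 1 gives the reduction.

```
PROCEDURE Detect_Clique(Γ)
1. Build f_1, ..., f_8 and mid_3 (§3.4). Set r ← R^31 and all Y_ℓ ← 0.
2. For each choice of a nonzero value w_j of every f_j,
   and each J ⊆ {1, ..., 8}:
   (a) Run the filter with count 1 at the sites z that have
       f_j(z) = w_j for some j in J, and count 0 elsewhere.
   (b) For each ℓ, add to Y_ℓ the quantity
       (-1)^|J| · r^8 · w_1···w_8 · Σ_{z at time τ_ℓ} mid_3(z) V(z).
3. Return true iff some Y_ℓ > 64 (ν q²)³ R^(-6).
```
Figure 1: Detecting a 4-clique with a constant number of runs of a filter.

**Theorem 8** *Fix coupled dynamics, and let $N=12n$ and $8\le m\le N$. Suppose a filter takes $r$ as input and handles all counts in $\{0,1\}$ of rate $m$ in amortized time $\mathcal T$ per timestep. Then 4-cliques in $n$-vertex graphs can be detected in time $O((\mathcal T+N)N^2/m)$, in each of the following settings.*

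*(a) The filter is exact, and real arithmetic operations and comparisons have unit cost.*

*(b) The machine is a word RAM with $O(\log N)$-bit words, the dynamics are rational, $|a|=1$, and $F$ has spectral radius at most 1. Here the filter need only handle integers $r\le N^C$ and report variances within $N^{-C}$, for a constant $C$ that depends on the dynamics.*

**Proof** Form $\Gamma$ from four copies of the vertex set, joining copies of adjacent vertices in different parts. Then $L=n$ and $T=\Theta(N^2/m)$. Choose an integer $R\ge NT$ that bounds $|a|^{\pm t}$ for all $t\le T$ and $K(z,z)$ for all sites. We can take $R=2^{O(T)}$ in (a) and $R=N^{O(1)}$ in (b).

The procedure makes at most $2^8(2d+2)^8=O(1)$ runs and $O(NT)$ further operations. This gives the time bound. In (b), all numbers it handles have $O(\log N)$ bits.

For correctness, let $V_S$ be the variance under count 1 on $S$, and write $A_S$ for the matrix of the indicator of $S$. This matrix is positive semidefinite with norm at most $R^2$. Therefore
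$$V_S(z)=\mathbf u_z^\top(I+A_S/r)^{-1}\mathbf u_z=\sum_{j=0}^8(-1/r)^j\,\mathbf u_z^\top A_S^j\mathbf u_z+O(R^{19}r^{-9}).$$
For disjoint sets $S_1,\dots,S_8$, inclusion–exclusion removes every product that omits one of the $A_{S_j}$. Thus
$$r^8\sum_J(-1)^{|J|}\,V_{\bigcup_{j\in J}S_j}(z)=\sum_\pi\mathbf u_z^\top A_{S_{\pi(1)}}\cdots A_{S_{\pi(8)}}\mathbf u_z+O(R^{19}/r).$$

Each $f_j$ is the weighted sum of the indicators of its level sets, and (6) is linear in each $f_j$. Moreover, $|w_1\cdots w_8|=O(R^4)$, and at most $R$ variances are read in a round. If each reported variance has error at most $\epsilon$, it follows that
$$|Y_\ell-\Phi_\ell|=O(R^{24}/r+R^5r^8\epsilon).$$
For $r=R^{31}$ and $\epsilon\le R^{-260}$, this is $O(R^{-7})$. By Lemma 5 the answer is correct for all large $n$. Smaller graphs are checked directly. ■

The combinatorial 4-clique hypothesis states that no combinatorial algorithm detects 4-cliques in time $O(n^{4-\delta})$ for any $\delta>0$ [Jin and Xu, 2022]. "Combinatorial" is the customary informal term for algorithms that avoid techniques such as fast matrix multiplication. Under this hypothesis, no combinatorial filter in setting (b) has $\mathcal T=O(N^{2-\delta}m)$. The same holds in setting (a) if the hypothesis is assumed for that machine.

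## 5 Related Work

[Choi *et al.*, 2011] introduced the LRKF and identified the limitation studied here. [Choi *et al.*, 2015] address it by approximate regrouping. [Pogorelyuk *et al.*, 2019] give a linear-time block-diagonal approximation for systems coupled through a low-dimensional input. These methods give up exactness, and our results explain why that is necessary in the settings above. For discrete relational models, [Van den Broeck and Davis, 2012] show that conditioning on binary relations is #P-hard. Our counts form a binary relation between times and objects, but Gaussian inference is polynomial, so the question concerns the exponent.

The closest hardness result is that of [Musco *et al.*, 2018]. They extract triangle counts from the power series of the trace of a matrix inverse, and Theorem 8 uses the same idea. They are free to choose the matrix, whereas our dynamics are fixed and the graph must enter through the counts. Reductions from 4-clique to dynamic problems, with updates enumerating the fourth vertex, appear in [Probst Gutenberg *et al.*, 2020; Jin and Xu, 2022].

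Several fine-grained hypotheses, including the clique hypothesis for algebraic algorithms, were refuted in 2026 by methods based on cancellation; see the account in [arXiv:2612.27091]. Theorems 6, 7 and 8 themselves assume no such hypothesis.

Equation (5) is a walk-sum expansion in the spirit of [Malioutov *et al.*, 2006]. The transcendence argument in Theorem 6 is the classical method for computation with preprocessing [Bürgisser *et al.*, 1997, Chapter 5]. Theorem 7 uses the extraction of homogeneous parts [Strassen, 1973], the lower-envelope argument of [Jerrum and Snir, 1982], and the separation property of cliques [Schnorr, 1976]. The new ingredient is the encoding in Section 3, which finds these hard structures in the variances of a single exchangeable atom.

## 6 Conclusion and Future Work

For causal arithmetic filters on market models, exact linear-time filtering with arbitrary counts is possible precisely when the model is not coupled. For cancellation-free filters on a white market, symmetry saves at most a constant factor over the ground filter in the worst case. The clique reduction gives conditional evidence of the same barrier for every coupled model.

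The results have three limitations. They concern exact or very accurate variances, so the cost of exact means alone remains open. Theorems 6 and 7 use unbounded counts, while Theorem 8 uses a large sensor variance. Finally, for unrestricted causal arithmetic filters the cost lies between $N^2$ and $N^{\omega+o(1)}$, where $\omega$ is the exponent of matrix multiplication, and we do not close this gap.

## A Details of the Window Weights

We prove Lemma 3. Let $\Lambda$ consist of $1$, $a$ and the nonzero eigenvalues of $F$. Products and inverses of such sets are taken elementwise.

For $s\ge D$, the Jordan form shows that every entry of $F^s$ is a linear combination of the sequences $s^u\lambda^s$ with $u<D$ and $\lambda\in\Lambda$. Hence, for $s\ge D$, every entry of
$$\Sigma_s=\operatorname{Cov}(\xi_s)=F^s\Sigma_0(F^s)^\top+\sum_{j<s}F^jQ(F^j)^\top$$
is such a combination with $u<2D$ and $\lambda\in\Lambda\Lambda$.

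We have $g(s,t)=h^\top F^{t-s}\Sigma_sh$ for $s\le t$, and $g(s,t)=h^\top F^{s-t}\Sigma_th$ for $s\ge t$. On an interval at distance at least $D$ from $0$ and $t$, the function $g(\cdot,t)$ is therefore such a combination with $u<3D$ and $\lambda\in\Lambda'=\Lambda\Lambda\Lambda^{-1}$. The same holds for $k$, by the scalar case $F=a$.

A product of two of these functions is a combination with $u<6D$ and $\lambda\in\Lambda'\Lambda'$. Define the weights by
$$\sum_{j=0}^d\eta_jw^j=\prod_{\lambda\in\Lambda'\Lambda'}(w-\lambda)^{6D}.$$
The linear recurrence with this characteristic polynomial annihilates all those sequences. The polynomial is monic. It is real because its set of roots is closed under complex conjugation. For rational dynamics that set is closed under all algebraic conjugations, so the coefficients are rational. ■

## References

[arXiv:2612.27091] Rectangular k-wise matrix multiplication, triangle listing, and unified fine-grained refutations. Preprint, 2026.

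[Bürgisser *et al.*, 1997] P. Bürgisser, M. Clausen, and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

[Choi *et al.*, 2011] J. Choi, A. Guzman-Rivera, and E. Amir. Lifted relational Kalman filtering. In *IJCAI*, 2011.

[Choi *et al.*, 2015] J. Choi, E. Amir, T. Xu, and A. J. Valocchi. Learning relational Kalman filtering. In *AAAI*, 2015.

[Friedland, 1969] B. Friedland. Treatment of bias in recursive filtering. *IEEE Transactions on Automatic Control*, 14(4), 1969.

[Jerrum and Snir, 1982] M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *Journal of the ACM*, 29(3), 1982.

[Jin and Xu, 2022] C. Jin and Y. Xu. Tight dynamic problem lower bounds from generalized BMM and OMv. In *STOC*, 2022.

[Malioutov *et al.*, 2006] D. M. Malioutov, J. K. Johnson, and A. S. Willsky. Walk-sums and belief propagation in Gaussian graphical models. *Journal of Machine Learning Research*, 7, 2006.

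[Musco *et al.*, 2018] C. Musco, P. Netrapalli, A. Sidford, S. Ubaru, and D. P. Woodruff. Spectrum approximation beyond fast matrix multiplication: Algorithms and hardness. In *ITCS*, 2018.

[Pogorelyuk *et al.*, 2019] L. Pogorelyuk, C. W. Rowley, and N. J. Kasdin. An efficient approximation of the Kalman filter for multiple systems coupled via low-dimensional stochastic input. arXiv:1911.10443, 2019.

[Probst Gutenberg *et al.*, 2020] M. Probst Gutenberg, V. Vassilevska Williams, and N. Wein. New algorithms and hardness for incremental single-source shortest paths in directed graphs. In *STOC*, 2020.

[Schnorr, 1976] C. P. Schnorr. A lower bound on the number of additions in monotone computations. *Theoretical Computer Science*, 2(3), 1976.

[Strassen, 1969] V. Strassen. Gaussian elimination is not optimal. *Numerische Mathematik*, 13, 1969.

[Strassen, 1973] V. Strassen. Vermeidung von Divisionen. *Journal für die reine und angewandte Mathematik*, 264, 1973.

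[Van den Broeck and Davis, 2012] G. Van den Broeck and J. Davis. Conditioning in first-order knowledge compilation and lifted probabilistic inference. In *AAAI*, 2012.
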